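\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\I}{\mathbb I}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}

\title{Multifidelity Approximate Bayesian Computation for Long Time Series:\\
Exact Inference at Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to calibrate a simulator to a series of $T$ observations is to run a particle filter inside a Markov chain Monte Carlo (MCMC) algorithm, using order $T^2$ simulations per likelihood estimate.
Multifidelity approximate Bayesian computation saves expensive simulations by accepting or rejecting early on the evidence of a cheap model.
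However, early acceptance produces negative weights, which obstruct both resampling and MCMC.
We remove this obstruction by postponing the check on an early acceptance, and making it only if the accepted particle still has descendants.
The resulting likelihood estimator is non-negative and unbiased for the high-fidelity model.
For a stable model and a hierarchy of any length, with costs $c_\ell$ and disagreement probabilities $\delta_\ell$, it achieves bounded relative variance at a cost of order $T^2(\sum_\ell\sqrt{\delta_\ell c_\ell})^2$ for large $T$.
We prove that this order is optimal in the worst case over all algorithms, even for producing one approximate posterior draw.
A second filter applies to models that are only close in mean square, and lowers the cost for Euler-discretised diffusions on a torus from $T^3$ to $T^{2+o(1)}$.
\end{abstract}

\section{Introduction}

Mechanistic models are often fitted to measurements of one system followed over a long period.
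When the model can be simulated but its likelihood cannot be evaluated, approximate Bayesian computation (ABC) replaces the likelihood by the probability that simulated data fall close to the observations.
This probability decays exponentially in the number of observations, $T$, so rejection sampling soon becomes infeasible.
The usual remedy is a particle filter, which matches one observation at a time and resamples the accepted simulations~\cite{JSMM}.
Its likelihood estimate is non-negative and unbiased, and so can drive a Markov chain Monte Carlo (MCMC) algorithm that targets the ABC posterior exactly~\cite{ADH,AR}.
Each estimate needs order $T$ particles~\cite{CDG}, and hence order $T^2$ one-step simulations.

Cheap, low-fidelity models offer a way to reduce this burden.
Lazy ABC~\cite{Prangle} and delayed acceptance~\cite{CF,GHS} use them to reject early, but everything that is accepted must still be simulated at high fidelity.
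Prescott and Baker~\cite{PB} introduced early \emph{acceptance}, in which only a random subset of the low-fidelity acceptances is checked.
The price is that weights can be negative.
They noted that this prevents the use of their method with resampling or MCMC, and left open both this problem and the use of several low-fidelity models.
Later work has added sequential proposals for the parameter~\cite{PB2}, multilevel thresholds~\cite{WPBS} and adaptive allocation~\cite{PWB}, while retaining signed weights.
Pre-filtering~\cite{CWZ} avoids the signs but changes the target.

The same difficulty appears when multilevel Monte Carlo~\cite{Giles} is applied to filtering.
The multilevel bootstrap filter~\cite{HB} has signed particles, and its authors point out that its likelihood estimate cannot be used as it stands in particle MCMC.
For the multilevel particle filter~\cite{JKLZ}, Jasra et al.~\cite{JKOZ} give one likelihood estimator that is unbiased but signed and another that is non-negative but biased; they leave the dependence on $T$ open.
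Improved couplings of the resampling step~\cite{BDJ,JY,ZJ} still rest on a signed telescoping sum.
There is no general procedure for making a signed unbiased estimator non-negative~\cite{JT}.

In this paper we show that the full benefit of early acceptance is available, up to a constant factor, without negative weights and for arbitrarily long series.
The idea is to check an early acceptance late.
Resampling leaves only a fraction of order $1/B$ of the particles with descendants after $B$ steps, and only these need to be checked.
This loss of ancestral diversity has previously been used to save memory~\cite{JMR}; here it saves simulations.
If a cheap and an expensive simulation disagree with probability $\delta$, then
\[
 O(T^2)\ \text{low-fidelity simulations}\quad\text{and}\quad O(T+\delta T^2)\ \text{high-fidelity simulations}
\]
suffice for one iteration of an exact MCMC algorithm.
Its asymptotic variance is comparable to that of the chain that knows the likelihood.

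Section~\ref{s:abc} reviews ABC filters and Section~\ref{s:mf} constructs the new algorithm for any number of models.
Section~\ref{s:perf} contains the main results: its cost (Theorem~\ref{t:upper}) and a matching lower bound over all algorithms (Theorem~\ref{t:lower}).
Section~\ref{s:ex1} applies them to approximations with error bounds.
Section~\ref{s:general} treats couplings under which the models never agree exactly, Section~\ref{s:ex2} applies this to diffusions, and Section~\ref{s:end} discusses what remains open.

\section{ABC filters and estimators}\label{s:abc}

Fix a parameter $\theta$, which we suppress where possible.
The model has a hidden state in a standard Borel space, initially $x_0$.
A \emph{simulation} at time $t\in\{1,\dots,T\}$ takes the previous state $x$ and returns a new state $X$ and a weight $G\in[0,1]$.
In ABC it also produces a synthetic observation $y$, and $G=\I(d(y,y_{\mathrm{obs},t})<\epsilon)$.
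If a bounded observation density is available, $G$ may instead be that density, rescaled.
Write
\[
 Q_tf(x)=\E(Gf(X)),\qquad h_{s,u}=Q_{s+1}\cdots Q_u1,\qquad H_{s,u}=\sup_x h_{s,u}(x),\qquad Z_u=h_{0,u}(x_0),
\]
with $h_{u,u}=1$.
In ABC, $h_{s,u}(x)$ is the probability of matching observations $s+1,\dots,u$ from state $x$.
The likelihood is $Z=Z_T$, and the posterior is proportional to $\pi(\theta)Z(\theta)$ for a prior $\pi$.

We assume that the model is \emph{stable}: for some $a\ge1$,
\begin{equation}\label{e:S}
 h_{s-1,u}(x)\ge H_{s,u}/a\qquad\text{for all $x$ and }1\le s\le u\le T.
\end{equation}
Conditions of this type underlie the linear-in-$T$ variance bounds for ordinary filters~\cite{CDG}.
Since $G\le1$, it follows that
\begin{equation}\label{e:S2}
 H_{s-1,u}\le H_{s,u},\qquad h_{s,u}\ge H_{s,u}/a,\qquad Z_{s-1}H_{s,u}\le aZ_u .
\end{equation}
A sufficient condition is that, for some $b>1$ and probability measures $\nu_t$,
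\begin{equation}\label{e:M}
 b^{-1}\nu_t\le Q_t(x,\cdot)\le b\,\nu_t\qquad\text{for all $x$ and $t$}.
\end{equation}
Indeed, \eqref{e:M} gives $h_{s,u}\ge b^{-2}H_{s,u}$, and hence \eqref{e:S} with $a=b^3$.

Our goal is to produce, as cheaply as possible, an estimator with
\begin{equation}\label{e:goal}
 \hat Z\ge0,\qquad \E(\hat Z)=Z,\qquad \V(\hat Z)\le Z^2 .
\end{equation}
The first two properties ensure that the pseudo-marginal chain, which substitutes $\hat Z$ for $Z$ in a Metropolis--Hastings algorithm, has the correct posterior as its stationary marginal~\cite{AR}.
This is the sense in which we call inference exact.
The third property controls efficiency.

\begin{proposition}\label{p:mcmc}
Suppose that \eqref{e:goal} holds for every $\theta$, and let $F(\theta)$ have finite posterior variance $\V(F)$.
The asymptotic variances of the average of $F$ along the pseudo-marginal chain and along the ideal chain with the same proposal satisfy
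$\sigma^2_{\mathrm{pm}}\le4\sigma^2_{\mathrm{ideal}}+3\V(F)$.
\end{proposition}

Bounds of this form are known~\cite{Sherlock}; Appendix~\ref{a:mcmc} includes a proof for completeness.

\section{Multifidelity filtering}\label{s:mf}

Consider models $\ell=0,\dots,K$, where model $K$ is the high-fidelity model.
The notation of Section~\ref{s:abc} refers to model $K$ unless it carries a superscript.
A \emph{run} from state $x$ at time $t$ is a sequence of coupled simulations $(X^0,G^0),\dots,(X^K,G^K)$, each generated conditionally on its predecessors, for example by sharing their noise~\cite{PB}.
A run can be stopped after any model and extended later.
Taking it as far as model $\ell$ costs $c_\ell$ in total, where $c_\ell\ge2c_{\ell-1}$.
As in~\cite{PB}, cost means simulation cost.

Until Section~\ref{s:general} the weights are accept/reject decisions.
We record the outcome of model $\ell$ as $Y^\ell=X^\ell$ if $G^\ell=1$ and $Y^\ell=\dagger$ if $G^\ell=0$, and set $Y^{-1}=\dagger$.
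We assume that, for all $t$ and $x$,
\begin{equation}\label{e:A}
 \P(Y^\ell\ne Y^{\ell-1})\le\delta_\ell,\qquad\text{where}\quad 1=\delta_0\ge\delta_1\ge\dots\ge\delta_K>0,\quad\sum_{\ell\ge1}\delta_\ell\le1 .
\end{equation}
The low-fidelity models need not be stable.

\subsection{Early acceptance with signed weights}

For two models, the weight of~\cite{PB} is $w=G^0+\I(U<\eta)(G^1-G^0)/\eta$.
Here $U$ is uniform on $(0,1)$ and the continuation probability $\eta$ may depend on $G^0$.
One could build a filter with $N$ particles by resampling in proportion to $|w|$ and carrying the signs forward, much as in~\cite{HB}.
To see why this fails for long series, suppose that the law of $w$ does not depend on $t$ or $x$.
The total absolute weight $W$ before the last step has mean $(\E|w|)^{T-1}$, and the last step has conditional variance $W^2\V(w)/N$.
Therefore
\[
 \frac{\V(\hat Z)}{Z^2}\ge\frac{\V(w)}{N(\E w)^2}\left(\frac{\E|w|}{\E w}\right)^{2(T-1)} .
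\]
If $w$ is negative with positive probability, $N$ must grow exponentially in $T$.

\subsection{Early acceptance with delayed checks}

Algorithm~\ref{alg:delay} treats the two kinds of low-fidelity error differently.
A false negative means that a particle is missing.
We correct it at once, as in early rejection, by a spot check that creates the missing particle with a large positive weight.
A false positive means that a particle is present which should not be.
We let it reproduce, and correct it later by deleting its descendants.
Two acceptances with different states count as one error of each kind.

The continuation probability $\eta_\ell$ sets both the frequency of spot checks and the delay,
\[
 B_\ell=\lceil1/\eta_\ell\rceil-1,\qquad\text{so that}\qquad B_\ell\le1/\eta_\ell\le B_\ell+1 .
\]
To let the last checks fall due, we continue to time $T'=T+B_K<2T$.
For $t>T$, every run returns $Y^0=\dots=Y^K=x$ and needs no simulation.
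Conditions \eqref{e:S} and \eqref{e:A} then hold up to time $T'$.

\begin{algorithm}
\caption{Multifidelity filter with delayed checks}\label{alg:delay}
\begin{algorithmic}
\STATE Input: population size $N$; continuation probabilities $1=\eta_0\ge\eta_1\ge\dots\ge\eta_K\ge1/T$.
\STATE Start with one particle at $x_0$, of weight $1$.
\FOR{$t=1,\dots,T'$}
 \STATE Let $W$ be the total weight of the current particles. If $W=0$, return $\hat Z=0$.
 \FOR{each current particle, with state $x$ and weight $w$, and each $\ell=0,\dots,K$}
  \STATE Start a $\mathrm{Poisson}(N\eta_\ell w/W)$ number of runs from $x$, and take each as far as model $\ell$.
  \STATE For each run with $Y^\ell\notin\{Y^{\ell-1},\dagger\}$, create a child at $Y^\ell$ of weight $W/(N\eta_\ell)$.
 \ENDFOR
 \STATE The children form generation $t$ and replace the current particles.
 \FOR{$m=1,\dots,K$}
  \FOR{each member of generation $t-B_m\ge1$ that has a current descendant (possibly itself) and whose run has stopped at model $m-1$}
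   \STATE Extend its run to model $m$. If $Y^m\ne Y^{m-1}$, delete all its current descendants.
  \ENDFOR
 \ENDFOR
\ENDFOR
\RETURN $\hat Z$, the total weight of the current particles.
\end{algorithmic}
\end{algorithm}

\section{Performance of delayed checking}\label{s:perf}

Longer delays allow more false positives to accumulate, but leave fewer ancestors to check.
We bound each effect in turn and then balance them.
In this section $C$ denotes an absolute constant, whose value may change between occurrences.

\subsection{Bias and variance}

Imagine that every run is completed to model $K$ when it is started, with the later outcomes hidden until they are requested.
This does not change the law of the algorithm.
A child created by a run taken to model $\ell$ has a \emph{fault at level $m$} if $m$ is the first index above $\ell$ with $Y^m\ne Y^{m-1}$.
If the child is in generation $t$, the fault is due at time $t+B_m$.
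The \emph{deadline} $\tau$ of a particle is the earliest due time of a fault in it or in an ancestor, with $\tau=\infty$ if there is none.
Because $B_m$ is non-decreasing, the checks on each run occur in order.
Hence a particle of generation $t$ survives step $t$ exactly when $\tau>t$.

Let $\gamma_t$ be the weighted empirical measure of the pairs $(x,\tau)$ that survive step $t$, and let $W_t=\gamma_t(1)$.
Let $\cF_t$ be the history up to that point, including hidden outcomes.
Denote by $R^\ell_t((x,\tau),\cdot)$ the sub-probability law of the surviving child produced by one run from $(x,\tau)$ taken to model $\ell$.
Its mass is at most $\delta_\ell$.
Given $\cF_{t-1}$, each parent and each $\ell$ contribute an independent Poisson process of surviving children.
With $R_t=\sum_\ell R_t^\ell$, this gives
\begin{equation}\label{e:moments}
 \E(\gamma_t(f)\mid\cF_{t-1})=\gamma_{t-1}(R_tf),\qquad
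 \V(\gamma_t(f)\mid\cF_{t-1})=\sum_{\ell=0}^K\frac{W_{t-1}}{N\eta_\ell}\,\gamma_{t-1}(R^\ell_tf^2).
\end{equation}
Put $g_{s,u}=R_{s+1}\cdots R_u1$.
Then $\gamma_s(g_{s,u})$, $0\le s\le u$, is a martingale ending at $W_u$.
We will choose the delays so that
\begin{equation}\label{e:budget}
 \sum_{\ell=1}^K\delta_\ell B_\ell\le\frac1a,\qquad\text{which implies}\qquad\sum_{\ell=0}^K\frac{\delta_\ell}{\eta_\ell}\le3 .
\end{equation}

\begin{lemma}\label{l:bias}
For any coupling and any inputs, Algorithm~\ref{alg:delay} has $\hat Z\ge0$ and $\E(\hat Z)=Z$.
If \eqref{e:S}, \eqref{e:A} and \eqref{e:budget} hold, then for $s\le u\le T'$ and $\tau>s$,
\begin{equation}\label{e:sandwich}
 \I(\tau>u)\,h_{s,u}(x)\le g_{s,u}(x,\tau)\le e\,\I(\tau>u)\,h_{s,u}(x).
\end{equation}
\end{lemma}

\begin{proof}
If $Y^K\ne\dagger$, there is exactly one $\ell$ with $Y^{\ell-1}\ne Y^\ell=\dots=Y^K$.
Summed over $\ell$, the laws of the states of fault-free children therefore equal $Q_k(x,\cdot)$ at time $k$.
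Let $P_{k,u}(x,\cdot)$ be the corresponding sum for children with a fault due after time $u$.
Deadlines never increase along a lineage, so $g_{s,u}(x,\tau)=\I(\tau>u)\bar g_{s,u}(x)$, where
\[
 \bar g_{u,u}=1,\qquad\bar g_{k-1,u}=(Q_k+P_{k,u})\,\bar g_{k,u}.
\]
No fault is due after $T'$.
Thus $\E(\hat Z)=\bar g_{0,T'}(x_0)=Z$.
The recursion also shows that $\bar g_{s,u}\ge h_{s,u}$.

For fixed $m$, the events $\{Y^{\ell-1}\ne Y^\ell=\dots=Y^{m-1}\ne Y^m\}$, $\ell<m$, are disjoint and have total probability at most $\delta_m$.
So $P_{k,u}$ has mass at most $\varepsilon_k=\sum_m\delta_m\I(B_m>u-k)$, and $\sum_{k\le u}\varepsilon_k\le\sum_m\delta_mB_m\le1/a$.
If $\bar g_{k,u}\le\alpha h_{k,u}$, then \eqref{e:S} gives
\[
 \bar g_{k-1,u}\le\alpha\,(h_{k-1,u}+\varepsilon_kH_{k,u})\le\alpha(1+a\varepsilon_k)\,h_{k-1,u}.
\]
Backward induction and $\prod_k(1+a\varepsilon_k)\le e$ complete the proof.
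\end{proof}

\begin{proposition}\label{p:var}
Under \eqref{e:S}, \eqref{e:A} and \eqref{e:budget}, we have $\V(\hat Z)/Z^2\le e^2\{\exp(45a^2T/N)-1\}$.
\end{proposition}

\begin{proof}
By \eqref{e:moments}--\eqref{e:sandwich} and \eqref{e:S2},
\[
 \V(\gamma_t(g_{t,u})\mid\cF_{t-1})\le\frac{3e^2}{N}W_{t-1}^2H_{t,u}^2\le\kappa Z_u^2\frac{W_{t-1}^2}{Z_{t-1}^2},\qquad\kappa=\frac{3e^2a^2}{N}.
\]
Write $\mu_u=\E(W_u^2)/Z_u^2$.
Summing over the martingale increments gives $\V(W_u)/Z_u^2\le\kappa\sum_{t<u}\mu_t$.
Also $\E(W_u)\le eZ_u$ by \eqref{e:sandwich}.
Hence $\mu_u\le e^2+\kappa\sum_{t<u}\mu_t$, and by induction $\mu_u\le e^2(1+\kappa)^u$.
It follows that $\V(\hat Z)/Z^2\le e^2\{(1+\kappa)^{T'}-1\}$.
Finally, $T'<2T$ and $6e^2<45$.
\end{proof}

\subsection{The number of checks}

A critical branching process with finite, positive offspring variance survives for $n$ generations with probability of order $1/n$, by Kolmogorov's estimate~\cite{AN}.
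We need a version for families that interact through the normalising weight $W$ and are subject to selection.

\begin{lemma}\label{l:ext}
Let $V_i(k)$, $k=0,\dots,n$, be finitely many non-negative processes adapted to a filtration $(\mathcal G_k)$, with sum $V(k)$.
Let $\omega_k$ be adapted, and let $A\ge1$ and $\beta>0$.
Suppose that for each $k<n$, given $\mathcal G_k$, the $V_i(k+1)$ are independent compound Poisson variables with means $V_i(k)$ and jumps of size at least $\omega_k$.
Suppose also that
\[
 \omega_k\ge\beta V(k),\qquad\V(V(k+1)\mid\mathcal G_k)\le A\omega_kV(k).
\]
Then $D=\#\{i:V_i(n)>0\}$ satisfies $\E(D)\le14/(\beta n)+168A$.
\end{lemma}

\begin{proof}
See Appendix~\ref{a:ext}.
\end{proof}

\begin{proposition}\label{p:checks}
Under \eqref{e:S}, \eqref{e:A} and \eqref{e:budget}, the expected number of members of any generation $s\le T$ that are checked with model $m$ is at most $C(aN\eta_m+a^2)$.
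\end{proposition}

\begin{proof}
If $B_m\le1$ then $\eta_m\ge1/2$, and the whole generation has expected size at most $N\sum_\ell\eta_\ell\delta_\ell\le2N\le4N\eta_m$.

Otherwise, put $n=B_m-1\ge1/(3\eta_m)$ and $u=s+n$.
A member of generation $s$ can be checked with model $m$ only if one of its descendants survives step $u$.
Condition on $\cF_s$ and index by $i$ the particles that survive step $s$.
For $t=s+k$, let $V_i(k)$ be the contribution of the descendants of $i$ to $\gamma_t(g_{t,u})$.
The number of checks is then at most $D$.

Given $\cF_t$ with $t<u$, the $V_i(k+1)$ are independent and compound Poisson, with means $V_i(k)$.
Each child has weight at least $W_t/N$.
By \eqref{e:sandwich} and \eqref{e:S2}, every non-zero jump is therefore at least
\[
 \omega_k=\frac{W_tH_{t+1,u}}{aN},\qquad\text{while}\qquad V(k)\le eW_tH_{t,u}\le eaN\omega_k .
\]
Parents with $\tau\le u$ contribute nothing to $V(k)$ or $V(k+1)$.
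Any other parent, of weight $w$, contributes at least $wH_{t+1,u}/a$ to $V(k)$, by \eqref{e:S}.
By \eqref{e:moments}, it contributes at most $3e^2wW_tH_{t+1,u}^2/N$ to the conditional variance of $V(k+1)$.
That variance is thus at most $3e^2a^2\omega_kV(k)$.
Now apply Lemma~\ref{l:ext} with $\beta=1/(eaN)$ and $A=3e^2a^2$.
\end{proof}

Waiting for $1/\eta$ steps thus costs the same, up to a constant, as checking immediately with probability $\eta$.
The difference is that every particle that contributes to $\hat Z$ has had its whole ancestry checked, so no negative correction is needed.

\subsection{Optimal continuation probabilities}

Minimising $\sum_\ell\eta_\ell c_\ell$ subject to \eqref{e:budget} suggests the square-root allocation familiar from~\cite{Giles,PB}:
\begin{equation}\label{e:eta}
 S=\sum_{\ell=0}^K\sqrt{\delta_\ell c_\ell},\qquad
 \eta_\ell=\min\left\{1,\max\left\{\frac1T,\,aS\sqrt{\frac{\delta_\ell}{c_\ell}}\right\}\right\},\qquad N=360a^2T .
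\end{equation}

\begin{theorem}\label{t:upper}
Assume \eqref{e:S} and \eqref{e:A}.
With the inputs \eqref{e:eta}, Algorithm~\ref{alg:delay} returns a non-negative, unbiased estimator of the high-fidelity likelihood with $\V(\hat Z)\le Z^2$.
Its expected cost is at most
\[
 Ca^4\left\{T^2\Big(\sum_{\ell=0}^K\sqrt{\delta_\ell c_\ell}\Big)^2+Tc_K\right\},
\]
where $C$ does not depend on $T$, $K$, the state space or the models.
\end{theorem}

\begin{proof}
The $\eta_\ell$ are non-increasing, and $\eta_0=1$ because $S\ge\sqrt{c_0}$.
If $\eta_\ell=1$ then $B_\ell=0$; otherwise $\delta_\ell B_\ell\le\delta_\ell/\eta_\ell\le\sqrt{\delta_\ell c_\ell}/(aS)$.
So \eqref{e:budget} holds.
Lemma~\ref{l:bias} and Proposition~\ref{p:var} give \eqref{e:goal}, since $e^2(e^{1/8}-1)<1$.

At each time $t\le T$, the expected number of new runs taken as far as model $\ell$ is at most $N\eta_\ell$.
Adding the checks from Proposition~\ref{p:checks}, and using $a^2\le N\eta_\ell$, bounds the expected cost by $CaNT\sum_\ell\eta_\ell c_\ell$.
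Finally, $\sum_\ell\eta_\ell c_\ell\le aS^2+2c_K/T$.
\end{proof}

For two models, the same proof with $\eta_1=\min\{1,\max\{1/T,a\delta_1\}\}$ gives the simulation counts stated in the introduction.

We now compare this cost with that of an arbitrary algorithm.
The algorithm may start runs at any $\theta$, $t$ and $x$, extend any earlier run as often as it likes, make all its choices adaptively and stop at a random time.
It may be biased and may use signed weights.
It pays $c_\ell-c_{\ell-1}$ for each simulation of model $\ell$, where $c_{-1}=0$.

\begin{theorem}\label{t:lower}
Fix $(\delta_\ell)$ and $(c_\ell)$ as above, let $T\ge4/\delta_K$, and let $\theta$ have a uniform prior on $\{0,1\}$.
Suppose that, for all models satisfying \eqref{e:A} and \eqref{e:S} with $a=4$, an algorithm returns one draw whose law is within total variation distance $1/20$ of the posterior.
Then its worst-case expected cost is at least $T^2S^2/480$.
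Its worst-case expected number of simulations of model $K$ is at least $\delta_KT^2/240$.
\end{theorem}

\begin{proof}
We use a two-point argument.
Let the state space be a single point.
In each run let $\zeta_0,\dots,\zeta_K$ be independent Bernoulli variables with means $p_\ell$, and let model $\ell$ accept when $\zeta_0=\dots=\zeta_\ell=0$.
In scenario I, $p_\ell=\delta_\ell/4$ for both values of $\theta$.
Scenario II differs only at $\theta=1$, where $p_\ell=\delta_\ell/4+\Delta_\ell$ with $\Delta_\ell\ge0$ and $\sum_\ell\Delta_\ell=1/T$.
Since $\Delta_\ell\le\delta_\ell/4$, we always have $p_\ell\le\delta_\ell/2$.
So \eqref{e:A} holds, and model $K$ accepts with probability at least $1/4$, which gives \eqref{e:S}.

The posterior probability of $\theta=1$ is $1/2$ in scenario I.
In scenario II the likelihood ratio is at most $\prod_\ell(1-\Delta_\ell)^T\le e^{-1}$, so this probability is at most $1/(1+e)$.
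The laws of the output in the two scenarios therefore differ by at least $0.13$ in total variation.
By Pinsker's inequality, their Kullback--Leibler divergence exceeds $1/30$.

A simulation of model $\ell$ reveals at most one new variable $\zeta_\ell$.
The divergence of Bernoulli$(p)$ from Bernoulli$(p')$ is at most $(p-p')^2/\{p'(1-p')\}$, which here is at most $8\Delta_\ell^2/\delta_\ell$.
Let $n_\ell$ be the expected number of simulations of model $\ell$ in scenario I; we may assume it is finite.
The chain rule for divergence gives
\[
 \sum_\ell n_\ell\,\Delta_\ell^2/\delta_\ell\ge1/240 .
\]
Taking $\Delta_\ell=\sqrt{\delta_\ell c_\ell}/(ST)$ yields $\sum_\ell n_\ell c_\ell\ge T^2S^2/240$, and the first claim follows from $c_\ell-c_{\ell-1}\ge c_\ell/2$.
Taking instead $\Delta_K=1/T$ proves the second.
\end{proof}

Averaging a fixed number of copies of an estimator satisfying \eqref{e:goal} at each $\theta$ produces such a draw.
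The lower bound therefore also applies to likelihood estimation, with a different constant.
Moreover, $Tc_K\le T^2S^2$ when $T\ge4/\delta_K$.
For such $T$ and fixed $a\ge4$, the two theorems show that the optimal worst-case cost of \eqref{e:goal} is $\Theta(T^2S^2)$.
Permitting bias or negative weights does not change this order.

\section{Example: approximations with error bounds}\label{s:ex1}

Suppose that model $\ell$ generates the synthetic observation $y^\ell=\Phi^\ell+\xi$ in a Euclidean space.
Here $\Phi^\ell$ is the output of a numerical solver, and $\xi$ is independent measurement noise with a bounded density, common to all the models.
Assume that the high-fidelity model is stable and that $\|\Phi^\ell-\Phi^{\ell-1}\|\le r_\ell$, where the $r_\ell$ decrease and have a sufficiently small sum.

First let the models share a cheap hidden process and differ only in the solver that maps its state to $\Phi^\ell$, as in~\cite{HB}.
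Two consecutive models can disagree only if $\xi$ lies in a spherical shell of width $2r_\ell$.
So \eqref{e:A} holds with $\delta_\ell=O(r_\ell)$, and both false positives and false negatives can occur.

Next let each model follow its own trajectory, driven by common noise, with the error bounds holding at all times.
This is the situation of reduced models with known error bounds raised at the end of~\cite{PB}.
Take the hidden state to be the vector of the states of all $K+1$ models, and give model $\ell$ the threshold $\epsilon+\sum_{j>\ell}r_j$.
Whenever a model accepts, so do all cheaper models, and again $\delta_\ell=O(r_\ell)$.
The spot checks now create no children and can be omitted.
The state of model $\ell\ge1$ is first needed at its delayed check, by which time the same component of the parent's state is known.
Algorithm~\ref{alg:delay} therefore applies even though the trajectories never coincide.

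In either case, suppose that $r_\ell\asymp2^{-\alpha\ell}$ and $c_\ell=2^{\gamma\ell}$ with $\alpha>\gamma\ge1$.
Then $S$ is bounded in $K$, and the cost falls from order $T^2c_K$ to $O(T^2+Tc_K)$.
This is the cost of one low-fidelity filter plus a bounded number of high-fidelity trajectories, up to a constant factor.

\section{General couplings}\label{s:general}

Discretisations driven by common noise usually give states that are close but unequal, and their trajectories may separate over time.
We now allow this, and also allow $G^\ell\in[0,1]$.
Assume that every model satisfies \eqref{e:M} with the same $b$, and write $f^\ell_{t,u}=h^\ell_{t,u}/H^\ell_{t,u}$.
In place of \eqref{e:A}, assume that for a run at time $t$ from any state, and all $u\ge t$,
\begin{equation}\label{e:A2}
 \E\Big[\big(G^{\ell-1}f^K_{t,u}(X^{\ell-1})-G^Kf^K_{t,u}(X^K)\big)^2\Big]\le\delta_\ell,\qquad\ell=1,\dots,K,
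\end{equation}
where $1=\delta_0\ge\dots\ge\delta_K>\delta_{K+1}=0$.
If the functions $f^K_{t,u}$ are uniformly Lipschitz, then $\delta_\ell$ can be taken of the order of the mean square error of model $\ell-1$ over a \emph{single} step.
In this section constants depend only on $b$.

\subsection{Dependent continuation decisions}

We start many runs and use the cheap models to decide which of them to continue.
The decisions are made jointly, so that an abandoned run passes its predicted contribution to a run that continues.
The tool is a standard form of balanced sampling~\cite{DT}, also known as dependent rounding~\cite{Srin}.

\begin{lemma}\label{l:round}
Given $q\in[0,M]^n$ and scores $\psi\in[0,\infty)^n$, one can generate $q'=\mathrm{Round}(q,\psi,M)\in[0,M]^n$ such that $\E(q')=q$, at most one entry of $q'$ lies outside $\{0,M\}$, and
\[
 \V\Big(\sum_iq_i'\varphi_i\Big)\le2M\sum_iq_i(\varphi_i-\kappa\psi_i)^2\qquad\text{for all }\varphi\in\mathbb R^n,\ \kappa\in\mathbb R .
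\]
\end{lemma}

\begin{proof}
Round each entry with zero score independently to $0$ or $M$, preserving its mean.
While two entries $q_i,q_j$ lie in $(0,M)$, consider the segment of $[0,M]^2$ through $(q_i,q_j)$ in the direction $(\psi_j,-\psi_i)$.
Move the pair to one of its endpoints, with probabilities that preserve the mean.
Each move sends an entry to $0$ or $M$ and leaves $\sum_iq_i\psi_i$ unchanged.
It lowers the expected product of the two moved entries, and preserves the expected product of any other two distinct entries.
Hence $\mathrm{Cov}(q_i',q_j')\le0$ for $i\ne j$, while $\V(q'_i)\le Mq_i$.

Let $r^+$ and $r^-$ be the positive and negative parts of $\varphi-\kappa\psi$.
Since $\sum_iq_i'\psi_i$ is constant,
\[
 \V\Big(\sum_iq'_i\varphi_i\Big)\le2\V\Big(\sum_iq_i'r_i^+\Big)+2\V\Big(\sum_iq_i'r_i^-\Big)\le2M\sum_iq_i\{(r_i^+)^2+(r_i^-)^2\}.\qedhere
\]
\end{proof}

The ideal score is $G^Kh_{t,u}(X^K)$, the look-ahead quantity that also underlies twisted filters~\cite{BDL,WL} and pilot-based strategies~\cite{LCL}.
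Algorithm~\ref{alg:look} estimates it by short, cheaper filters.
The number of runs is roughly halved in each round, while the scores become more accurate.
Let $\rho=(b^2-1)/(b^2+1)$, and for $j\ge1$ define
\[
 m(j)=\min\{m:\delta_{m+1}\le2^{-j}\},\qquad L_j=\left\lceil\frac{j}{\log_2(1/\rho)}\right\rceil,\qquad v_j=\frac{2^{-j}}{C_1L_j},
\]
where the constant $C_1\ge1$ is fixed in the proof of Proposition~\ref{p:look}.

\begin{algorithm}
\caption{$\mathrm{Filter}(\ell,v,s,u,x)$: an estimator of $h^\ell_{s,u}(x)$, for $0<v\le\delta_\ell$}\label{alg:look}
\begin{algorithmic}
\STATE Set $J=\lfloor\log_2(1/\delta_\ell)\rfloor$, $M_j=2^jv/(J+1)$ for $0\le j<J$, $M_J=2^Jv$, and $n=\lceil1/M_0\rceil$.
\STATE Start with one particle at $x$, of weight $1$.
\FOR{$t=s+1,\dots,u$}
 \STATE Let $W$ be the total weight. If $W=0$, return $0$.
 \STATE Draw $n$ parents independently in proportion to weight. Assign each a run and $q_i=1/n$.
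 \FOR{$j=1,\dots,J$}
  \STATE Extend each run with $q_i>0$ to model $m=m(j)$.
  \STATE For these runs set $\psi_i=G_i^m\cdot\mathrm{Filter}(m,v_j,t,\min\{u,t+L_j\},X_i^m)$.
  \STATE Update their entries of $q$ by $\mathrm{Round}(q,\psi,M_j)$.
 \ENDFOR
 \STATE Extend each run with $q_i>0$ to model $\ell$.
 \STATE Replace the particles by the resulting states $X_i^\ell$, with weights $Wq_iG_i^\ell$.
\ENDFOR
\RETURN the total weight.
\end{algorithmic}
\end{algorithm}

The recursion is well defined, because for $j\le J$ we have $m(j)<\ell$ and $v_j\le2^{-j}<\delta_{m(j)}$.
Note also that $1/n\le M_0\le\dots\le M_J\le1$.

\subsection{Variance and cost}

\begin{lemma}\label{l:forget}
For every model $m$ and $t\le u'\le u$,
\[
 \sup_x|f^m_{t,u'}(x)-f^K_{t,u}(x)|\le C\big(\sqrt{\delta_{m+1}}+\rho^{u'-t}\,\I(u'<u)\big).
\]
\end{lemma}

\begin{proof}
Let $\mathsf d(f,g)=\sup\log(f/g)-\inf\log(f/g)$ be Hilbert's projective metric.
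Birkhoff's theorem~\cite{Birkhoff} states that a positive operator whose image has diameter at most $\Delta$ contracts $\mathsf d$ by the factor $\tanh(\Delta/4)$.
By \eqref{e:M} we may take $\Delta=4\log b$ for each $Q_k^m$, which gives the factor $\rho$.

The functions $Q^m_kf^K_{k,u}$ and $Q^K_kf^K_{k,u}$ are both at least $b^{-3}$, and by \eqref{e:A2} they differ by at most $\sqrt{\delta_{m+1}}$.
Hence $\mathsf d_k=\mathsf d(f^m_{k,u'},f^K_{k,u})$ satisfies
\[
 \mathsf d_{k-1}\le\rho\,\mathsf d_k+2b^3\sqrt{\delta_{m+1}},\qquad\mathsf d_{u'}\le2\,\I(u'<u)\log b .
\]
Iterate this down to $k=t$.
To conclude, note that $|f-g|\le|\log(f/g)|\le\mathsf d(f,g)$ whenever $\sup f=\sup g=1$.
\end{proof}

\begin{proposition}\label{p:look}
The output of Algorithm~\ref{alg:look} is non-negative and unbiased for $h^\ell_{s,u}(x)$, with relative variance at most $(1+C_1v)^{u-s}-1$.
Per observation, it uses at most $4\delta_\ell/v$ simulations of model $\ell$ and costs at most $\Gamma_\ell/v$, both in expectation.
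Here
\[
 \Gamma_0=4c_0,\qquad\Gamma_\ell=C\lambda^4\Gamma_{\ell-1}+4\delta_\ell c_\ell,\qquad\lambda=\log_2(2/\delta_K),\qquad C\ge1.
\]
\end{proposition}

\begin{proof}
We use induction on $\ell$; when $\ell=0$ there are no recursive calls.
Fix a step $t$ and condition on the particles entering it.
Imagine that all $n$ runs are completed and all scores $\psi_{ij}$ are computed in advance.
These data are independent and identically distributed over $i$.
Given the data, the vector $q$ is a martingale over the rounds, with entries of mean $1/n$.
It follows that $\gamma_t(h^\ell_{t,u})$ is a martingale in $t$, where $\gamma_t$ is the weighted empirical measure of the particles.
This proves unbiasedness.

Let $\varphi_i=G_i^\ell f^\ell_{t,u}(X_i^\ell)\in[0,1]$.
In round $j$, write $m=m(j)$ and $u'=\min\{u,t+L_j\}$.
By induction, the inner filter is unbiased with relative variance at most $\exp(2^{-j})-1\le2^{1-j}$, whatever the value of $C_1$.
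Lemma~\ref{l:forget} and \eqref{e:A2} show that both $\varphi_i$ and $G_i^mf^m_{t,u'}(X_i^m)$ are within $C2^{-j/2}$ of $G_i^Kf^K_{t,u}(X_i^K)$ in $L^2$.
Therefore
\[
 \E\big[(\varphi_i-\psi_{ij}/H^m_{t,u'})^2\big]\le C2^{-j}.
\]
Adding the variance of the initial sample to that of each round, as bounded in Lemma~\ref{l:round}, shows that the final $q$ satisfies
\[
 \V\Big(\sum_iq_i\varphi_i\Big)\le\frac1n+2C\sum_{j=1}^JM_j2^{-j}\le C_0v ,
\]
where $C_0\ge1$ does not depend on $C_1$.
Now $\gamma_t(h^\ell_{t,u})=WH^\ell_{t,u}\sum_iq_i\varphi_i$, whereas $\gamma_{t-1}(h^\ell_{t-1,u})\ge WH^\ell_{t,u}/b^3$.
Each step therefore multiplies the second moment of this martingale by at most $1+b^6C_0v$.
Setting $C_1=b^6C_0$ proves the variance bound.

Since $\E(\sum_iq_i)=1$, the expected number of runs with $q_i>0$ after round $j\ge0$ is at most $1/M_j+1\le2/M_j$.
For $j=J$ this is at most $4\delta_\ell/v$, which accounts for the final extensions to model $\ell$.
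Using $2^{-j}c_m\le\delta_mc_m\le\Gamma_m$ and $J+1\le\lambda$, the expected cost of round $j$ is at most
\[
 \frac{2}{M_{j-1}}\left(c_m+\frac{L_j\Gamma_m}{v_j}\right)\le\frac{4\lambda}{v}(1+C_1L_j^2)\,\Gamma_m\le\frac{C\lambda^3\Gamma_{\ell-1}}{v}.
\]
Summing over the $J\le\lambda$ rounds completes the induction.
\end{proof}

\begin{theorem}\label{t:general}
Assume \eqref{e:M} for every model, and \eqref{e:A2}.
Let $\sigma\in(0,1]$, and increase the $\delta_\ell$, $\ell\le K$, if necessary so that $\delta_K\ge\sigma^2/T$.
A non-negative, unbiased estimator of $Z$ with relative variance at most $\sigma^2$ can be computed in either of the following ways:
\begin{enumerate}
\item[(i)] with at most $C\delta_KT^2/\sigma^2$ expected simulations of model $K$, and expected cost at most
\[
 C\frac{T^2}{\sigma^2}\sum_{\ell=0}^K(C\lambda^4)^{K-\ell}\,\delta_\ell c_\ell;
\]
\item[(ii)] with expected cost at most
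\[
 \frac{T^2}{\sigma^2}\exp\big(C\sqrt{\lambda\log(2\lambda)}\big)\max_\ell\delta_\ell c_\ell .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Proposition~\ref{p:look} to $\mathrm{Filter}(K,v,0,T,x_0)$ with $v=\sigma^2/(2C_1T)$, and note that $e^{\sigma^2/2}-1\le\sigma^2$.

For (ii), we use only some of the models.
Let $R=2^{\sqrt{\lambda\log(2\lambda)}}$, and let $k\ge1$ be the least integer with $R^{-k}\le\delta_K$.
Then $k\le1+\sqrt{\lambda/\log(2\lambda)}$.
For $i=0,\dots,k$, let $\ell_i$ be the largest $\ell$ with $\delta_\ell\ge R^{-i}$, so that $\ell_k=K$.
The hierarchy $\ell_0,\dots,\ell_k$, with repetitions allowed, satisfies \eqref{e:A2} with $\delta'_0=1$ and $\delta'_i=R^{1-i}$ for $1\le i\le k$.
Moreover, $\delta'_k\ge\delta_K$ and $\delta'_ic_{\ell_i}\le R\,\delta_{\ell_i}c_{\ell_i}$.
The proof of (i) did not use the growth of the costs, so it applies to this hierarchy.
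The sum in (i) is then at most $(k+1)(C\lambda^4)^kR\max_\ell\delta_\ell c_\ell$, which gives the claim.
\end{proof}

For $\sigma=1$ and $T\ge4/\delta_K$, these bounds are nearly optimal.
Repeat the proof of Theorem~\ref{t:lower} with $\Delta_\ell=1/T$ and $p_j=0$ for all $j\ne\ell$.
The resulting models satisfy \eqref{e:A2} and \eqref{e:M} with $b=2$.
They force $\delta_\ell T^2/240$ simulations of model $\ell$, and hence a cost of $\delta_\ell c_\ell T^2/480$.
So the number of high-fidelity simulations in (i) has the optimal order.
The total cost in (ii) is optimal up to a factor that grows more slowly than any power of $1/\delta_K$.

\section{Example: partially observed diffusions}\label{s:ex2}

Consider a uniformly elliptic diffusion with smooth coefficients on a torus of any fixed dimension.
It is observed at integer times, through densities that, as functions of the state, are Lipschitz and bounded above and away from zero, uniformly in $t$.
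Model $\ell$ is the Euler scheme with step $2^{-\ell}$, all models share one Brownian path, and $G^\ell$ is the rescaled observation density at $X^\ell$.
Thus $c_\ell\asymp2^\ell$.
Constants may now depend on the diffusion and on the bounds for the observation densities.

For such coefficients, the unit-time Euler density has upper and lower Gaussian bounds that are uniform in the step size~\cite{LM}.
Periodising them gives \eqref{e:M} for every model.
The exact diffusion has a smooth, positive transition density, so it also satisfies \eqref{e:M}, and its functions $f^\infty_{t,u}$ are uniformly Lipschitz.
The Euler scheme has mean square error $O(2^{-\ell})$ over unit time.
Hence \eqref{e:A2} holds with the exact diffusion in the role of model $K$, and Lemma~\ref{l:forget} gives $\sup|f^K_{t,u}-f^\infty_{t,u}|=O(2^{-K/2})$.
By the triangle inequality, the Euler hierarchy itself satisfies \eqref{e:A2} with $\delta_\ell=\min\{1,C2^{-\ell}\}$.

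Take $2^K\asymp T/\sigma$, the resolution at which first-order weak errors accumulated over $T$ observations have size $\sigma$.
An ordinary filter then costs order $(T/\sigma)^3$.
Theorem~\ref{t:general}(ii) gives a non-negative, unbiased estimator of the same likelihood, with relative variance at most $\sigma^2$, at cost
\[
 (T/\sigma)^{2+o(1)} .
\]
No contraction of the dynamics is needed.
For comparison, the signed and the biased estimators of~\cite{JKOZ} have cost bounds of order $\sigma^{-5/2}$ at fixed $T$, although they do not require a compact state space.

\section{Discussion and conclusions}\label{s:end}

We have shown that early acceptance is compatible with resampling and with exact MCMC for time series.
The negative weights of multifidelity ABC arise because a few checked acceptances must compensate for many unchecked ones.
In a filter, most acceptances leave no descendants and do not enter the final sample.
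Checking only the remainder attains the optimal worst-case cost for any number of ordered models.
When the models are close but do not agree, joint continuation decisions retain the optimal number of high-fidelity simulations.

Non-negativity and unbiasedness of both filters hold regardless of the quality of the approximations.
Poor estimates of the $\delta_\ell$ from a burn-in run can therefore affect efficiency, but not the target distribution.
The efficiency bounds do rely on \eqref{e:S} or \eqref{e:M}, which typically fail on unbounded state spaces.
We have not optimised the constants or tested the algorithms numerically.
In particular, the logarithmic factors may make Algorithm~\ref{alg:look} expensive when the ratio of costs is moderate.

Two questions remain open.
The first is whether the extra factors in Theorem~\ref{t:general} are necessary for general couplings.
The second, raised in~\cite{PB}, is how best to use low-fidelity models that have no fixed ordering.

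\appendix

\section{Link between relative variance and MCMC efficiency}\label{a:mcmc}

We prove Proposition~\ref{p:mcmc}.
Take $F$ to have posterior mean zero.
For a reversible chain with Dirichlet form $\mathcal E$, the spectral theorem gives the variational formula
\[
 \sigma^2+\V(F)=2\sup_\phi\{2\langle F,\phi\rangle-\mathcal E(\phi)\}.
\]
Write $w=\hat Z/Z$, so that $\E(w\mid\theta)=1$ and $\E(w^2\mid\theta)\le2$.
Draw $\theta$ from the posterior and $\theta'$ from the proposal, and let $r$ be the ideal acceptance ratio.
Let $w$ and $w'$ be independent normalised estimates at $\theta$ and $\theta'$.
For a function $\phi$ of the pseudo-marginal state, put $\Delta=\phi(\theta,w)-\phi(\theta',w')$.
Then
\[
 \mathcal E_{\mathrm{pm}}(\phi)=\tfrac12\E\big[\min\{w,rw'\}\Delta^2\big]\ge\tfrac12\E\big[\min\{1,r\}\min\{w,w'\}\Delta^2\big].
\]
Define $\bar\phi(\theta)=\E(w\phi(\theta,w)\mid\theta)$.
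Conditionally on $\theta$ and $\theta'$, the Cauchy--Schwarz inequality gives
\[
 (\bar\phi(\theta)-\bar\phi(\theta'))^2=\E(ww'\Delta)^2\le\E\big[ww'\max\{w,w'\}\big]\,\E\big[\min\{w,w'\}\Delta^2\big].
\]
The first factor on the right is at most $\E(w^2w'+ww'^2)\le4$.
Hence $\mathcal E_{\mathrm{ideal}}(\bar\phi)\le4\mathcal E_{\mathrm{pm}}(\phi)$.
Since $\langle F,\phi\rangle=\langle F,\bar\phi\rangle$, the variational formula yields $\sigma^2_{\mathrm{pm}}+\V(F)\le4(\sigma^2_{\mathrm{ideal}}+\V(F))$.\qed

\section{Extinction of families}\label{a:ext}

We prove Lemma~\ref{l:ext}.
Condition on $\mathcal G_0$.
If $V(0)=0$ then $D=0$, so by rescaling the $V_i$ and the $\omega_k$ we may assume $V(0)=1$.
Define the predictable clock $\Lambda_k=\sum_{j<k}\omega_j$.
We show that few families survive when $\Lambda_n$ is large, and that $\Lambda_n$ is rarely small.

\paragraph{Laplace transforms.}
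Let $U$ be compound Poisson with L\'evy measure $\nu$, mean $\mu>0$, variance $s^2$ and jumps of size at least $\omega$.
For $r>0$, we have $-\log\E(e^{-U/r})=\int(1-e^{-x/r})\,\nu(\mathrm dx)$.
Use $y/(1+y)\le1-e^{-y}\le y/(1+y/2)$ for $y\ge0$, together with Jensen's inequality for the probability measure $x\,\nu(\mathrm dx)/\mu$.
This gives
\begin{equation}\label{e:laplace}
 \exp\left(-\frac{\mu}{r+\omega/2}\right)\le\E(e^{-U/r})\le\exp\left(-\frac{\mu}{r+s^2/\mu}\right).
\end{equation}
The left inequality extends to $r=0$ with the convention $e^{-U/0}=\I(U=0)$.

\paragraph{Survival when the clock is large.}
Fix $z\in(0,1]$, and set
\[
 r_k=\tfrac12\max\{z-\Lambda_k,0\},\qquad\xi_i(k)=1-e^{-V_i(k)/r_k}.
\]
Here $r_{k+1}$ is $\mathcal G_k$-measurable and $r_{k+1}+\omega_k/2\ge r_k$.
By the left inequality in \eqref{e:laplace}, each $\xi_i$ is a supermartingale.
By conditional independence, so is $\xi_i\xi_j$ for $i\ne j$.
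Initially $\sum_i\xi_i(0)\le2/z$.
On the event $\{\Lambda_n\ge z\}$ we have $\xi_i(n)=\I(V_i(n)>0)$.
Therefore
\begin{equation}\label{e:D}
 \E\big[D\,\I(\Lambda_n\ge z)\big]\le\frac2z,\qquad
 \E\big[D^2\,\I(\Lambda_n\ge z)\big]\le\frac2z+\frac4{z^2}\le\frac9{z^2}.
\end{equation}

\paragraph{The clock is rarely small.}
Fix $z\in(0,\beta n/2]$, and set
\[
 U_k=\exp\left(-\frac{V(k)}{A(4z-\Lambda_k)}\right)\quad\text{if }\Lambda_k<z,\qquad U_k=0\quad\text{otherwise}.
\]
The right inequality in \eqref{e:laplace}, with $s^2/\mu\le A\omega_k$, shows that $U_k$ is a supermartingale.
It starts at $U_0=e^{-1/(4Az)}$.
Suppose that $\Lambda_n<z$.
Since $\omega_k\ge\beta V(k)$, there is some $k<n$ with $V(k)<1/2$, and for this $k$ we have $U_k\ge e^{-1/(6Az)}$.
The maximal inequality for non-negative supermartingales gives
\begin{equation}\label{e:clock}
 \P(\Lambda_n<z)\le e^{-1/(12Az)} .
\end{equation}

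\paragraph{Conclusion.}
Let $z_0=\min\{\beta n/2,\,1/(24A)\}$ and $z_j=2^{-j}z_0$.
Because $\Lambda_n\ge\omega_0\ge\beta>0$, the events $\{\Lambda_n\ge z_0\}$ and $\{z_{j+1}\le\Lambda_n<z_j\}$, $j\ge0$, cover all outcomes.
By \eqref{e:D}, \eqref{e:clock} and the Cauchy--Schwarz inequality,
\[
 \E(D)\le\frac2{z_0}+\sum_{j\ge0}\frac{3}{z_{j+1}}e^{-2^j}
 =\frac1{z_0}\Big(2+6\sum_{j\ge0}2^je^{-2^j}\Big)\le\frac7{z_0}\le\frac{14}{\beta n}+168A .
\]
This proves the lemma.\qed

\end{document}
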